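# A Globally Converging Secant Method with Limited Storage, and Bounds on Order in Terms of Storage

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper studies how the order of convergence of a derivative-free method for $g(z)=0$ depends on the number of real numbers that the method stores. Here $g:\mathbb R^n\to\mathbb R^n$ is of class $C^2$, with Jacobian $G(z)$. We measure a method by $n\ln p$, where $p$ is its order per evaluation of $g$.

For Newton's method with difference quotients, $n\ln p$ is about $\ln 2$. The known orders of methods that store a few vectors, such as restarted conjugate gradients [5] or Newton's method with a short-recurrence Krylov solver, also give bounded values. Secant methods do better. Wolfe's method [15], when its points stay in general position, has order $\tau_n$, the positive root of $t^{n+1}=t^n+1$, and
$$n\ln\tau_n=\ln n-\ln\ln n+o(1).$$
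Polak [11] obtained half of this value together with global convergence. Both methods store an $n\times n$ matrix, and [11] ends by pointing to storage and to the precision of the evaluations as matters for further work.

Let the storage be $S=sn$ numbers, with $s$ between an absolute constant and $n$. We prove three results.

**(A)** There is a secant method with
$$n\ln p\ \ge\ \ln s-\ln\ln s-O(1).$$
Under the hypotheses of [11], it converges globally with this order for almost every choice of its fixed data. It averages $O(sn)$ operations per evaluation. Thus, for large $n$, $O(\sqrt{n\ln n})$ vectors suffice to exceed the order guaranteed in [11], and $n^\alpha$ vectors give asymptotically the fraction $\alpha$ of Wolfe's value.

**(B)** The leading term in (A) is best possible among semialgebraic methods of finite precision. These are methods whose order survives when $g$ is evaluated to $c$ times as many significant digits as the best point has correct digits. For fixed $c$, each of them satisfies
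$$n\ln p\ \le\ \ln s+\ln\ln s+O(1).$$
The method in (A) qualifies with $c=1$.

**(C)** Even with exact evaluations, a semialgebraic method with $S\le(n/(5\ln n))^2$ satisfies
$$n\ln p\le\tfrac12\ln S+\ln\ln n+O(1).$$
Hence such methods can reach the secant value $(1-o(1))\ln n$ if and only if $S\ge n^{2-o(1)}$.

In (B) and (C), order means a local order that is uniform on a $C^2$ neighborhood of a linear map; see Definition (9).

The method combines known ideas. Reusing one approximate Jacobian for many steps goes back to Shamanskii [12] and Brent [2]. The linear recurrence is a form of the IDR($s$) method of Sonneveld and van Gijzen [14]. The fact that its vectors shorten later solves underlies the recycling method of Neuenhofen and Greif [9], and Eberly et al. [7] use block Krylov data similarly in $p$-adic lifting. The safeguard is the method of local variations, as in [11].

To our knowledge, neither the order in (A) nor a bound like (B) or (C) has been given before. The order bounds in [3] and [6] concern one equation. The memory and query bounds in [8], [13] and [16] count bits and do not concern superlinear order. Our Lemma (11) uses a standard Gaussian conditioning argument; see [1].

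## 2. The Secant Method

**1. Assumptions.** The map $g$ is of class $C^2$, and

(i) the set $C(z_0)=\{z:\|g(z)\|\le\|g(z_0)\|\}$ is compact;

(ii) $G(z)$ is invertible for every $z\in C(z_0)$.

We write $n=mq$ with integers $m$ and $q$. For any $q\le n$, this can be arranged with $m=\lceil n/q\rceil$ by appending fewer than $q$ unknowns, with equations that set them to zero.

**2. Algorithm.**

*Data:* $z_0\in\mathbb R^n$; $\beta>0$; an integer $\nu\ge1$; a diagonal $n\times n$ matrix $D$; an $n\times m$ matrix $U$; $v_0\in\mathbb R^n$.

*Step 0:* Set $z=z_0$ and compute $g(z)$.

*Step 1:* If $g(z)=0$, stop. Otherwise set $h=\|g(z)\|$, $v=v_0$, $B=0$, $j=0$.

*Step 2:* For $l=1,\dots,m$, compute
$$y=D\,[g(z+hv)-g(z)]/h, \tag{3}$$
store $v-y$ as column $l$ of $R$ and $U^Ty$ as column $l$ of $T$, and replace $v$ by $v-y-BU^Ty$.

*Step 3:* If $T$ is singular, go to Step 7. Otherwise set $B=RT^{-1}$.

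*Step 4:* Compute $y$ by (3), replace $v$ by $v-y-BU^Ty$, and increase $j$ by one. If $j<q$, go to Step 2.

*Step 5:* Set $x=z$. Repeat $\nu q$ times: replace $x$ by $x-(I+BU^T)Dg(x)$ and compute $g(x)$.

*Step 6:* If $\|g(x)\|\le\frac12\|g(z)\|$, set $z=x$ and go to Step 1.

*Step 7:* Evaluate $g$ at the $2n$ points that differ from $z$ by $\pm\beta$ in one coordinate. If the best of them reduces $\|g\|$, move $z$ there; otherwise halve $\beta$. Go to Step 1.

After Step 3, the matrix $I+BU^T$ satisfies the secant equations $(I+BU^T)y=v$ for the $m$ pairs just recorded. The algorithm stores $O(mn)$ numbers, including data and workspace, and averages $O(mn)$ operations per evaluation. A *cycle*, consisting of Steps 1 to 6, takes $q(m+1+\nu)$ evaluations.

The matrix $(I+BU^T)D$ has too few parameters to approximate a general inverse Jacobian. We show that it nevertheless makes the iteration in Step 5 nearly nilpotent.

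For an invertible matrix $A$, put $M=I-DA$ and $L=U^TDA$. For $1\le j\le q$, let $\Delta_j$ be the determinant of the linear map
$$\varphi\mapsto\big(LM^i\varphi(M)v_0\big)_{0\le i<j}$$
from the polynomials of degree less than $jm$ to $\mathbb R^{jm}$. Call $(D,U,v_0)$ *admissible for $A$* if no $\Delta_j$ vanishes.

**4. Lemma.** *Let $A$ be invertible. Almost every triple $(D,U,v_0)$ is admissible for $A$. If Steps 2 to 4 are run with admissible data and with $y=DAv$ in place of (3), then every $T$ is invertible, and the final $B$ satisfies*
$$\big(I-(I+BU^T)DA\big)^q=0 .$$

*Proof.* Each $\Delta_j$ is a polynomial in the data, so it suffices to find complex data at which it is nonzero. By [4], for every invertible $A$ there is an invertible complex diagonal $D$ such that $DA$ has distinct eigenvalues. For this $D$, the matrix $L$ can be prescribed freely through $U$.

In an eigenbasis of $M$, take $v_0=(1,\dots,1)^T$, and let the rows of $L$ be the indicator vectors of $m$ disjoint groups of $j$ eigenvalues. If $\varphi$ is in the kernel of the map, then by Vandermonde's determinant it vanishes on every group. It thus has $jm$ roots and is zero. This proves the first assertion.

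Now take admissible data. Define the spaces of polynomials
$$\mathcal P_j=\{\zeta^j\varphi(\zeta):\ LM^i\varphi(M)v_0=0\ \text{ for }0\le i<j\}.$$
Then $\mathcal P_{j+1}\subset\mathcal P_j$. Moreover, if $\psi\in\mathcal P_j$ and $L\psi(M)v_0=0$, then $\zeta\psi\in\mathcal P_{j+1}$.

Let $Z_j$ have as columns the $m$ vectors $v$ used in pass $j$ of Step 2. At the end of that step, $R=MZ_j$ and $T=LZ_j$. While the resulting $B$ is in force, the update of $v$ is
$$v\mapsto N_jv=M\big(v-Z_j(LZ_j)^{-1}Lv\big),$$
and $L$ annihilates the vector in parentheses. Before the first such $B$, the update is $v\mapsto Mv$.

It follows by induction that the successive vectors $v$ are $\psi_k(M)v_0$, with $\psi_k$ monic of degree $k$, and that
$$\psi_k\in\mathcal P_j\quad\text{for}\quad j(m+1)\le k\le j(m+1)+m .$$
The induction requires $LZ_j$ to be invertible. If it were singular, a nonzero combination $\zeta^j\varphi$ of the $m$ polynomials belonging to $Z_j$ would satisfy $LM^i\varphi(M)v_0=0$ for $0\le i\le j$, with $\deg\varphi<(j+1)m$. This contradicts $\Delta_{j+1}\ne0$.

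Finally, let $V_j=\{\psi(M)v_0:\psi\in\mathcal P_j\}$. Since $\Delta_q\neq0$ and $qm=n$, the vector $v_0$ is cyclic for $M$, and the matrix with block rows $LM^i$, $0\le i<q$, is invertible. Hence $V_0=\mathbb R^n$ and $V_q=\{0\}$. For $j<q$, the columns of $Z_{q-1}$ lie in $V_j$, so $N_{q-1}V_j\subset V_{j+1}$. Since $N_{q-1}=I-(I+BU^T)DA$, the proof is complete. ∎

**5. Lemma.** *Let the data be admissible for $A$. Suppose that the value returned for $g(x)$ differs from $A(x-\hat z)$ by at most $K_0\|x-\hat z\|^2$ when $x$ is near $\hat z$. If $z\ne\hat z$ is close enough to $\hat z$, the cycle started at $z$ passes the test in Step 6 and yields*
$$\|x-\hat z\|\le K\|z-\hat z\|^{\nu+1}.$$
*The constants are locally uniform in $A$.*

*Proof.* Put $e=\|z-\hat z\|$. Then $h$ is comparable to $e$, so (3) gives $y=DAv+O(e)$ for bounded $v$. Steps 2 to 4 consist of a fixed number of rational operations, whose unperturbed denominators are nonzero by Lemma (4). They therefore produce the matrix $B$ of that lemma up to $O(e)$.

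As long as $x-\hat z=O(e)$, each repetition in Step 5 multiplies $x-\hat z$ by a matrix $N_{q-1}+O(e)$. This remains so for all $\nu q$ repetitions. A product of $q$ such matrices is $O(e)$, since $N_{q-1}^q=0$. The estimate follows, and it implies the test for small $e$. Admissibility is an open condition on $A$, which gives the uniformity. ∎

**6. Theorem.** *Let Assumptions (1) hold. For almost every $(D,U,v_0)$, Algorithm (2) either stops at a zero of $g$ or converges to one. In the latter case, its R-order per evaluation is at least*
$$p=(\nu+1)^{1/(q(m+1+\nu))}.$$

*Proof.* The zeros in $C(z_0)$ are isolated, hence finite in number. Almost all data are admissible for the Jacobians at all of them.

Suppose that the algorithm does not stop. The values $\|g(z)\|$ do not increase, and they tend to zero if the test in Step 6 is passed infinitely often.

Otherwise, only Step 7 moves $z$ from some time on. For fixed $\beta$, its moves stay on a lattice inside the compact set $C(z_0)$ and strictly reduce $\|g\|$, so there are finitely many of them. Thus $\beta$ is halved infinitely often. At an accumulation point of the points where this happens, all partial derivatives of $\|g\|^2$ vanish. There $G^Tg=0$, and hence $g=0$. So $\|g(z)\|\to0$ in this case too.

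By compactness, some iterate enters a neighborhood of a zero in which Lemma (5) applies and gives a contraction. From then on, Step 7 is not reached and every cycle has order $\nu+1$. ∎

**7. Corollary.** *There is an absolute constant $s_0$ such that, for $s_0\le s\le n$, the integers in Algorithm (2) can be chosen so that it stores at most $sn$ numbers and the order in Theorem (6) satisfies $n\ln p\ge\ln s-\ln\ln s-O(1)$.*

*Proof.* Take $q=\lceil Cn/s\rceil$ with $C$ a sufficiently large absolute constant, $m=\lceil n/q\rceil$, and $\nu=\lceil s/\ln s\rceil$. A cycle then takes at most $n+(\nu+2)q=n(1+O(1/\ln s))$ evaluations. ∎

## 3. Bounds on the Order

**8. Definition.** A *method with storage $S$* is a sequence of semialgebraic maps $\Phi_k,\Psi_k$ that generate states $\sigma_k\in\mathbb R^S$ and evaluation points $x_k\in\mathbb R^n$ by
$$\sigma_0=\Phi_0(z_0),\qquad x_k=\Psi_k(\sigma_{k-1}),\qquad \sigma_k=\Phi_k(\sigma_{k-1},g(x_k)).$$

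This allows any bounded number of arithmetic operations, root extractions and comparisons between two evaluations. Constants and temporary workspace are not counted. Some regularity is necessary, since an arbitrary map could interleave the digits of many numbers in one.

For invertible $A_0$ and $0<\eta<1/(2\|A_0^{-1}\|)$, let $\mathcal G(A_0,\eta)$ consist of the $C^2$ maps with $\|g(0)\|\le\eta$ and with $\|G-A_0\|\le\eta$ and $\|g''\|\le\eta$ everywhere. Each has exactly one zero $\hat z$. Put $x_0=z_0$ and
$$\delta_k=\min_{0\le j\le k}\|x_j-\hat z\|.$$

**9. Definition.** A method has *order $p$* if there are $A_0$, $\eta$ and $\gamma>0$ such that, for each $k$,
$$\delta_k=O\big(\|z_0-\hat z\|^{\gamma p^k}\big)\quad\text{as }\|z_0-\hat z\|\to0,$$
uniformly over $g\in\mathcal G(A_0,\eta)$. It has *order $p$ with precision $c\ge1$* if this still holds, uniformly, when each $g(x_k)$ is returned with an arbitrary error of norm at most $\delta_k^{\,c}\|x_k-\hat z\|$.

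For $c=1$ these errors are at most $\|x_k-\hat z\|^2$. By Lemma (5), Algorithm (2) with data admissible for $A_0$ has the order of Theorem (6) with precision $1$.

We shall run a method on families of problems that depend on a small number $t>0$ and on a parameter $\omega$ in an open box of $\mathbb R^N$. We use Puiseux's theorem with parameters [10] in the following form. Given finitely many semialgebraic functions of $(\omega,t)$, one can pass to a smaller box and to small $t$ so that each is either identically zero or equal to $t^aF(\omega,t^{1/l})$. Here $a$ is rational, $l$ is a positive integer, and $F$ is analytic and nonvanishing up to the boundary, including $t=0$.

We call this operation *shrinking*, and use it finitely many times in each argument. The symbols $\lesssim$, $\asymp$ and $\ll$ refer to $t\to0$, uniformly on the current box. The derivative $d$ is taken in $\omega$, with $t$ fixed.

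**10. Proposition.** *Let $u,v$ be semialgebraic vector functions of $(\omega,t)$. After shrinking, the following hold.*

(a) *$\|du\|\lesssim\|u\|$. If $u$ is bounded, it extends continuously to $t=0$.*

(b) *If $v$ is a function of $u$, then $\ker du\subset\ker dv$.*

(c) *If $u$ has values in $\mathbb R^S$, there are $S'\le S$ and $N-S'$ coordinates with the following property. For each $t$, the projection of some level set of $u(\cdot,t)$ onto these coordinates contains a ball whose radius is independent of $t$.*

*Proof.* Part (a) follows from the form $t^aF$. By shrinking for the minors of $du$, we make its rank a constant $S'$. The level sets of $u$ are then manifolds with tangent spaces $\ker du$, which gives (b).

For (c), choose a nonzero $S'\times S'$ minor with the least exponent $a$. By Cramer's rule, the level sets are locally graphs over the other $N-S'$ coordinates, with slopes bounded independently of $t$. Starting at the center of the box, every segment of a fixed small length in those coordinates can therefore be lifted to the level set. ∎

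**11. Lemma.** *Let $A$ and $b$ have independent standard normal entries, and let $1\le w<n$. Start a method from a fixed state and let it make $w$ evaluations of $z\mapsto Az-tb$. The probability that one of the values has norm at most $t\delta$ is at most $\delta^{\,n-w}$.*

*Proof.* Choose orthonormal vectors $v_1,\dots,v_w$ successively, so that the first $j$ evaluation points lie in the span of $v_1,\dots,v_j$ and $v_j$ is determined by $b,Av_1,\dots,Av_{j-1}$. Conditionally on these quantities, $A$ is still standard normal on the orthogonal complement of $v_1,\dots,v_{j-1}$. Hence $b,Av_1,\dots,Av_w$ are independent standard normal vectors.

Every value has norm at least $t$ times the distance from $b$ to the span of the $Av_j$. This distance is distributed as the norm of a standard normal vector in $\mathbb R^{n-w}$. ∎

**12. Theorem.** *If a method with storage $S$ has order $p$ with precision $c$, then for every integer $w$ with $1\le w<n$,*
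$$p^w\le1+\frac{(c+1)S}{n-w}.$$

*Proof.* Take $z_0=0$. For $\theta=(A,b)$, put $f_\theta(z)=Az-tb$. Define increasing sequences by
$$e_0=0,\qquad a_i=1+\frac{Se_i}{n-w},\qquad e_{i+1}=(c+1)a_i .$$
Divide the evaluations into consecutive groups of $w$, numbered from $0$. Answer group $i$ with the values of $f_{\theta_i}$, where
$$\theta_i=\theta_{i-1}+t^{e_i}\xi_i\qquad(i\ge1).$$
The parameters $\theta_0,\xi_1,\xi_2,\dots$ range over bounded boxes. In $\theta_0$, the matrix is close to $A_0$ and the vector is bounded away from zero.

We claim that, after shrinking, all answers in group $i$ have norm $\gtrsim t^{a_i}$. Otherwise, on some box, the least of these norms is $\lesssim t^a$ with $a>a_i$.

Let $i\ge1$ and fix $\xi_1,\dots,\xi_{i-1}$. The state at the start of group $i$ depends on $\theta_0$ but not on $\xi_i$. Let $\theta_0$ range over the level set of this state given by (10c), and let $\xi_i$ range over its box. By Fubini's theorem, the resulting values of $\theta_i$ fill a bounded set of volume $\gtrsim t^{Se_i}$. The method enters group $i$ in the same state for all of them. For $i=0$ the same is true of the whole box, because $\sigma_0$ is constant.

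Lemma (11) bounds the volume of this set by $O(t^{(a-1)(n-w)})$. Hence $a\le a_i$, a contradiction. This proves the claim.

Now stop after group $I$, and take $g=f_{\theta_I}$ as the true map. Then $g\in\mathcal G(A_0,\eta)$ and $\|z_0-\hat z\|\asymp t$. For $i<I$, the zero of $f_{\theta_i}$ is within $O(t^{1+e_{i+1}})$ of $\hat z$. Therefore $\delta_k\gtrsim t^{a_i}$ for $k$ in group $i$, for every $i\le I$. The answers in group $I$ are exact. The error of an answer in group $i<I$ is
$$\lesssim t^{e_{i+1}}\big(\|x_k-\hat z\|+t\big)\lesssim t^{ca_i+1}\|x_k-\hat z\|,$$
which Definition (9) permits for small $t$.

It follows that
$$\gamma p^{(I+1)w}\le a_I\le\Big(1+\frac{(c+1)S}{n-w}\Big)^I .$$
Letting $I\to\infty$ completes the proof. ∎

With exact evaluations, all answers must come from a single smooth map, and we need a different argument. Fix positive integers $w,r,\kappa$ such that
$$r\big(n-w-r(\kappa+1)\big)>\kappa S. \tag{13}$$
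Put $P=\lceil w/\kappa\rceil+3$ and $\varepsilon_j=t^{P^{j-1}}$. Let $\chi$ be a semialgebraic $C^2$ function on $\mathbb R^n$ that equals $1$ for $\|y\|\le1$ and $0$ for $\|y\|\ge2$. Take $z_0=0$, $\hat z=tu_0$, and
$$g_i(z)=A(z-\hat z)-\sum_{j=1}^i\varepsilon_j^2\,\big(1-\chi(y_j)\big)\,\lambda_j(y_j),\qquad y_j=\frac{z-\hat z}{\varepsilon_j}+u_j. \tag{14}$$
The parameter $\omega$ consists of a matrix $A$ near $A_0$, a vector $u_0$ bounded away from zero, vectors $u_1,\dots,u_i$ of norm less than $\frac12$, and small affine maps $\lambda_1,\dots,\lambda_i$. For small $t$, the second derivatives of the summands have disjoint supports, and $g_i$ belongs to $\mathcal G(A_0,\eta)$ and has the zero $\hat z$.

Write $\varepsilon=\varepsilon_i$. For an affine map $h$, put $|h|=\|h'\|+\|h(\hat z)\|/\varepsilon$. If $|h|$ is small, then
$$g_i+h\qquad\text{and}\qquad g_i+\varepsilon\chi(y_i)h \tag{15}$$
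are again of the form (14). Their parameters depend smoothly on $h$ and differ from $\omega$ by $O(|h|)$. For the first map, absorb $h$ into $A(z-\hat z)$ and adjust the $u_j$ so that the functions $y_j(z)$ do not change. For the second, write $\varepsilon\chi h=\varepsilon h-\varepsilon(1-\chi)h$ and absorb the last term into $\lambda_i$.

**16. Lemma.** *Let (13) hold, and run a method with storage $S$ on $g_i$ with exact evaluations. Suppose that, on some box, $\|x_k-\hat z\|\gg\varepsilon$ for $1\le k<k_0$ and $\|x_{k_0}-\hat z\|\lesssim\varepsilon$. Then, after shrinking,*
$$\|x_k-\hat z\|\gtrsim\varepsilon^{P-1}\qquad\text{for }k_0\le k<k_0+w.$$

*Proof.* Let $H_j$ be the affine hull of $x_{k_0},\dots,x_{k_0+j}$, and let $\rho_j$ be its distance from $\hat z$.

Apply the second variation in (15) with a constant $h$ of norm $\varepsilon$. It leaves $x_{k_0}$ fixed, because $\chi(y_i)$ vanishes at the earlier points. It moves $\hat z$ with velocity $\asymp\varepsilon^2$, while $\omega$ has bounded velocity. By (10a), $\rho_0\gtrsim\varepsilon^2$. It therefore suffices to prove
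$$\rho_{j+\kappa}\gtrsim\varepsilon\rho_j\qquad(0\le j<w)$$
and to apply this $\lceil w/\kappa\rceil$ times. Suppose instead that $\rho_j\asymp t^b$ and $\rho_{j+\kappa}\ll\varepsilon t^b$ on some box.

*First we construct $r$ continuations of the run.* Let $\Pi_0$ be the orthogonal projection onto the normal space of $H_j$. After shrinking, there is a fixed coordinate vector $e$ such that the affine function
$$\ell(z)=\langle\Pi_0e,\,z-x_{k_0}\rangle$$
satisfies $|\ell(\hat z)|\asymp t^b$. Introduce small vectors $v_1,\dots,v_r$ as further parameters, and put
$$g^{(l)}=g_i+\varepsilon\chi(y_i)\,\ell\,v_l\qquad(l=1,\dots,r).$$
Restrict $\omega$ to a smaller box. By (15), the parameter of each $g^{(l)}$ then lies in the box on which our supposition holds.

Each $g^{(l)}$ agrees with $g_i$ at $x_1,\dots,x_{k_0+j}$, so the runs on these maps coincide up to that point. The zero $\hat z_l$ of $g^{(l)}$ satisfies
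$$A(\hat z_l-\hat z)+\varepsilon\ell(\hat z_l)v_l=0,\qquad|\ell(\hat z_l)|\asymp t^b. \tag{17}$$
For $0\le a\le\kappa$, let $M_a$ be the affine hull of $H_j$ and the next $a$ points of all $r$ runs. Let $\Pi_a$ be the orthogonal projection onto its normal space. Let $X$ be the $n\times r$ matrix with columns $(\hat z_l-x_{k_0})/(\varepsilon t^b)$. Our supposition, applied to each $g^{(l)}$, gives $\Pi_\kappa X\to0$.

On the other hand, we can make all $r$ singular values of $\Pi_0X$ be $\gtrsim1$. Let $\Pi'$ project onto the normal space of the affine hull of $H_j$ and $\hat z$. Its rank is at least $n-w\ge r$. By (17), the columns of $\Pi'X$ are the vectors $\Pi'A^{-1}v_l$, multiplied by scalars of modulus $\asymp1$. By (10a), $\Pi'A^{-1}$ has a continuous limit at $t=0$. Choose a box on which the $r$ limiting vectors are uniformly independent.

After shrinking, each singular value of each $\Pi_aX$ either tends to zero or is $\gtrsim1$. Let $f_a$ count those that tend to zero. Then $f_0=0$ and $f_\kappa=r$, so for some $a$,
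$$\mu=f_a-f_{a-1}\ge r/\kappa .$$
Choose semialgebraically an $r\times f_a$ matrix $Q$ with orthonormal columns such that $\Pi_aXQ\to0$. The map $\Pi_{a-1}X$ is bounded below on a subspace of codimension $f_{a-1}$. Hence the $\mu$ largest singular values of $\Pi_{a-1}XQ$ are $\gtrsim1$. Let $W$ be the span of the corresponding left singular vectors.

*Next we find a variation that the stored numbers do not detect.* Let $W'$ be the orthogonal complement of the space spanned by the directions of $M_a$, the columns of $X$, and $\nabla\ell$. Then
$$\dim W'\ge n-w-r(\kappa+1).$$
Consider the linear maps $E$ that take $W$ into $W'$ and vanish on $W^\perp$. By (13), they form a space of dimension greater than $S$. Each of them satisfies
$$\|EXQ\|=\|E\,\Pi_{a-1}XQ\|\gtrsim\|E\|. \tag{18}$$

Shrink the box so that (10a) and (10b) apply to $Q$, to $\Pi_aXQ$, and to the states, points, values and projections of all the runs. Fix a point of the box. Vary $g_i$ by the first variation in (15), in the direction
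$$h(z)=AE(z-x_{k_0}),$$
keeping the $v_l$ fixed. The derivative of $\sigma_{k_0-1}$ is linear in $E$ and has $S$ components. For each $t$, we can therefore choose $E$ with $\|E\|=1$ for which this derivative is zero. The velocity of the parameters is bounded.

The map $h$ vanishes on $M_{a-1}$. If a state has zero derivative, then by (10b) so has the next point. If this point lies in $M_{a-1}$, the value returned there has zero derivative, and hence so has the next state. Applied to the common part of the runs, this shows that the points spanning $H_j$ have zero derivative, and therefore so has $\ell$. Thus every $g^{(l)}$ also varies in the direction $h$. Applied to the $r$ continuations, the same reasoning shows that all points spanning $M_a$ have zero derivative. Hence $d\Pi_a=0$.

Differentiating the equation for $\hat z_l$ gives
$$(A+\varepsilon v_l\nabla\ell^T)\,d\hat z_l=-AE(\hat z_l-x_{k_0}).$$
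Since $\nabla\ell^TE=0$, this says that $dX=-EX$. By (10a),
$$d(\Pi_aXQ)=-EXQ+\Pi_aX\,dQ\ \to\ 0 .$$
The first term has its range in $W'$, and the range of the second is orthogonal to $W'$. Hence $EXQ\to0$, contrary to (18). ∎

**19. Theorem.** *Suppose that a method with storage $S$ has order $p$ with exact evaluations. If the positive integers $w,r,\kappa$ satisfy (13), then*
$$p^w\le\lceil w/\kappa\rceil+3 .$$

*Proof.* We show by induction that, on some box, the first $iw$ evaluation points for $g_i$ are at distance $\gtrsim\varepsilon_i^{P-1}$ from $\hat z$.

First, on some box, the first $(i-1)w$ points are at distance $\gg\varepsilon_i$. For $i=1$ there is nothing to prove. For $i>1$, in the region $\|y_i\|\ge2$ the map $g_i$ equals $g_{i-1}+h$, where $h=-\varepsilon_i^2\lambda_i(y_i)$. By (15), this is a member of the previous family, with its parameter changed by $o(1)$ and its zero moved by $O(\varepsilon_i^2)$. On a smaller box, the induction hypothesis applies to it. Its first $(i-1)w$ points are then at distance $\gtrsim\varepsilon_{i-1}^{P-1}\gg\varepsilon_i$ from $\hat z$, so they are also the points generated for $g_i$.

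Now shrink the box. If none of the first $iw$ points is within $O(\varepsilon_i)$ of $\hat z$, the assertion holds. Otherwise the first such point has an index $k_0>(i-1)w$, and Lemma (16) gives the assertion.

Thus $\delta_{iw}\gtrsim t^{P^i}$, while $\|z_0-\hat z\|\asymp t$. Definition (9) yields $\gamma p^{iw}\le P^i$ for all $i$, and so $p^w\le P$. ∎

**20. Corollary.** (a) *Fix $c\ge1$. For $s$ sufficiently large and $s\le n$, let $p^*$ be the supremum of the orders attainable with storage $sn$ and precision $c$. Then*
$$|\,n\ln p^*-\ln s\,|\le\ln\ln s+O(1),$$
*where the constant depends only on $c$.*

(b) *For $n$ sufficiently large and $1\le S\le(n/(5\ln n))^2$, every order $p$ attainable with storage $S$ and exact evaluations satisfies*
$$n\ln p\le\tfrac12\ln S+\ln\ln n+O(1).$$

*Proof.* For (a), combine Corollary (7) with Theorem (12), taking $w=n-\lceil n/\ln s\rceil$.

For (b), take
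$$n_1=\lceil n/\ln n\rceil,\qquad w=n-n_1,\qquad\kappa=\lfloor n_1/(5\sqrt S)\rfloor,\qquad r=\lfloor n_1/(4\kappa)\rfloor.$$
The left side of (13) is at least $n_1^2/(16\kappa)$, which exceeds $\kappa S$. Since $w/\kappa\le10\sqrt S\ln n$, Theorem (19) gives the result. ∎

## 4. Applications

Consider the boundary value problem
$$\dot x=F(x,t),\qquad g_0(x(t_0))=0,\qquad g_f(x(t_f))=0,$$
with $n$ boundary conditions in all. As in [11], shooting turns it into the system
$$g(z)=\big(g_0(z),\,g_f(x(t_f,z))\big)=0,$$
where $x(\cdot,z)$ is the solution with initial value $z$. One evaluation is one integration. For a spatially discretized evolution equation, an explicit integrator needs only a few vectors, while $G(z)$ is generally dense. A full secant matrix then dominates the storage.

If $g$ satisfies Assumptions (1), Algorithm (2) solves the problem with $s$ vectors besides those of the integrator. For a fixed problem and almost all data, the number of integrations needed to reach error $\epsilon$ is at most
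$$\frac{n\,\ln\ln(1/\epsilon)}{\ln s-\ln\ln s-O(1)}$$
plus a term independent of $\epsilon$. By Lemma (5), the local order is kept if each integration is carried only to an error $O(\|g(z)\|^2)$.

Conversely, every map $g$ is a shooting map: take $F=0$ and split $g$ into $g_0$ and $g_f$. The bounds of Section 3 therefore apply to solvers in the class of Definition (8) that see the problem only through its shooting residuals.

## Conclusion

For semialgebraic methods of fixed finite precision, the highest order per evaluation with $s\le n$ stored vectors is $s^{(1+o(1))/n}$ as $s\to\infty$. A globally converging secant method attains it. The familiar orders of restarted Krylov methods and of sequential secant methods correspond to the two ends of this range.

With unlimited precision the result is incomplete. Up to terms of order $\ln\ln n$, and in the range of Corollary (20b), we have placed the best value of $n\ln p$ between $\ln s$ and $\frac12\ln(ns)$. This identifies $n^{2-o(1)}$ as the storage needed for the full secant value, but leaves open whether unlimited precision helps when the storage is smaller.

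All statements about order are asymptotic. The constant in Lemma (5) depends on the conditioning of the matrices $T$ and may be very large. Algorithm (2) has not been tested numerically.
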